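# A Sharp Composition Rule for Structured Prediction with Implicit Loss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciliberto, Rosasco and Rudi showed that losses with an implicit embedding can be learned at rate $n^{-1/4}$, and that everywhere convergent power series of such losses can again be embedded. We determine which functions of embedded losses can be learned, and how fast. The answer depends on analytic continuation to a lens with vertices $\pm1$. For normalized losses and models of norm $R$, the excess risk bound $(R^2/n)^\beta$ with $\beta\le 1/4$ is attainable if and only if the function extends holomorphically to the lens of angle $2\pi\beta$. Thus a right angle preserves the exponent $1/4$. Estimators that minimize a weighted training loss, with weights computed from the inputs, need the whole disc. For a fixed model norm, real analyticity is necessary and sufficient for every individual composed loss to have a polynomial rate.

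## 1 Introduction

Losses for structured outputs are often built from simpler ones. A similarity is passed through a logistic function, a distance is made robust, or several errors are combined by a maximum.

Ciliberto, Rosasco and Rudi (2020), henceforth CRR, treat such losses through *implicit loss embeddings* (ILE). An ILE writes a loss as an inner product of bounded features. It yields a comparison inequality and the rate $n^{-1/4}$, with constants that depend on the output space only through the size of the features. Their left composition rule (Thm. 10(c)) shows that $\Gamma(\Delta_1,\dots,\Delta_P)$ inherits an ILE from $\Delta_1,\dots,\Delta_P$. Its proof uses an everywhere convergent power series for $\Gamma$.

We ask how much of this hypothesis is needed for learning. Our contributions are the following.

(a) We find the best uniform exponent of the comparison inequality over all embeddings and decoders, and of the excess risk over all estimators.

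(b) We give a multiscale estimator that attains this exponent. We show that the estimators of CRR can fail to do so, however their weights are computed from the inputs.

(c) For a fixed model norm, we show that the rate $n^{-1/4}$ extends to all real analytic $\Gamma$ and no further. It holds uniformly over the base losses of each given embedding constant only when $\Gamma$ is entire.

Sec. 2 fixes the setting and Sec. 3 describes the estimator. Sec. 4 discusses earlier work, and Sec. 5 states the main results. All proofs are in the appendices.

## 2 Problem Setting and Background

The output space $\mathcal Z$ and label space $\mathcal Y$ are compact metric spaces, and losses $\ell:\mathcal Z\times\mathcal Y\to\mathbb R$ are continuous. The input space $\mathcal X$ is the unit ball of $\mathcal F=\ell_2$, with the linear kernel. Through its feature map, this covers any kernel bounded by $1$ with separable RKHS. The risk is $\mathcal E(f)=\int\ell(f(x),y)\,d\rho$, with minimizer $f^*$.

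**Embeddings.** An *embedding* is a measurable map $\varphi$ from $\mathcal Y$ to the unit ball of a separable Hilbert space $\mathcal H$. The ILE constant $\mathsf c(\ell)$ is the infimum of $\sup_z\|\psi(z)\|$ over representations $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$ with $\psi$ measurable. Direct sums and tensor products show that $\mathsf c$ is countably subadditive and submultiplicative.

A *base loss* is a tuple $\Delta=(\Delta_1,\dots,\Delta_P)$ of losses on $\mathcal Z\times\mathcal Y$ with $\mathsf c(\Delta):=\max_p\mathsf c(\Delta_p)<\infty$. CRR put the $\Delta_p$ on separate factors, and our form follows from theirs by restriction to the diagonal. For a power series $\Lambda(w)=\sum_ka_kw^k$ and $\mathsf c(\Delta)\le c$, their rule reads
$$\mathsf c(\Lambda\circ\Delta)\le\|\Lambda\|_c:=\sum_k|a_k|\,c^{|k|}.\tag{1}$$

**Distributions.** CRR assume that $g^*(x)=\mathbb E[\varphi(y)\mid x]$ lies in $\mathcal H\otimes\mathcal F$. A composed loss may have no ILE, so we use a version that does not refer to the loss. For $R\ge1$, let $\mathcal P_R$ contain the distributions such that, for *every* embedding,
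$$g^*(x)=Gx\quad\text{almost surely, for some operator }G\text{ with }\|G\|_{\rm HS}\le R.$$
Requiring this of every embedding strengthens our lower bounds. The upper bounds of Thm. 3 use it only for tensor products of the base embeddings. We write $t=R^2/n$.

**Estimators.** The minimax excess risk from $n$ independent examples is
$$\mathfrak M_{n,R}(\ell)=\inf_{f_n}\sup_{\rho\in\mathcal P_R}\mathbb E\,[\mathcal E(f_n)-\mathcal E(f^*)].$$
Let $\mathfrak W_{n,R}(\ell)$ be the same quantity for *weighted estimators*
$$f_n(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\sum_{i=1}^n\alpha_i(x)\,\ell(z,y_i).$$
The real weights may depend arbitrarily on $x,x_1,\dots,x_n$, but not on the labels. Ties are broken by a measurable rule that sees only the inputs and the objective function. For fixed hyperparameters, this class contains all the estimators proposed by CRR.

**Lenses.** For $0<\theta\le1$, let
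$$\Omega_\theta=\{\tanh\zeta:\ |\operatorname{Im}\zeta|<\pi\theta/4\}.$$
This convex set is bounded by two circular arcs that meet at $\pm1$ with angle $\pi\theta$ and cross the imaginary axis at $\pm i\tan(\pi\theta/4)$. In particular, $\Omega_1$ is the unit disc. We write $\Gamma\in\mathcal O_\theta$ if $\Gamma:(-1,1)^P\to\mathbb R$ extends holomorphically to $\Omega_\theta^P$.

Scalar functions act on vectors coordinatewise. The constant $C$ may change from line to line.

## 3 A Multiscale Estimator

The ILE constant controls the bias of ridge regression. The noise is controlled by a quantity that can be much smaller. Let $\mathsf b(\ell)$ be the least constant such that
$$\mathbb E\sup_z\Big|\sum_i\epsilon_ia_i\ell(z,y_i)\Big|\le\mathsf b(\ell)\,\|a\|_2$$
for all finite sequences $a_i\in\mathbb R$ and $y_i\in\mathcal Y$, where the $\epsilon_i$ are independent random signs. Then $\|\ell\|_\infty\le\mathsf b(\ell)\le\mathsf c(\ell)$.

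We split the loss and regularize each piece separately. Let $\alpha^\lambda(x)=(\mathsf K+\lambda I)^{-1}\mathsf v(x)$, where $\mathsf K_{ij}=\langle x_i,x_j\rangle$ and $\mathsf v(x)_i=\langle x_i,x\rangle$.

**Proposition 1 (Multiscale Estimator).** *Let $\ell=\sum_j\ell_j$, with $\mathsf c(\ell_j)\le A_j$, $\mathsf b(\ell_j)\le B_j$ and $\sum_jB_j<\infty$. Put $\lambda_j=B_j/(A_j\sqrt t)$, and suppose that only finitely many $\lambda_j$ are at least $1$. Then, for every $\rho\in\mathcal P_R$, the estimator*
$$f_n(x)\in\operatorname*{argmin}_z\sum_{j:\lambda_j\ge1}\ \sum_{i=1}^n\alpha_i^{\lambda_j}(x)\,\ell_j(z,y_i)$$
*has expected excess risk at most $4\sum_j\min\{B_j,\sqrt{A_jB_j}\;t^{1/4}\}$.*

With a single piece, this gives
$$\mathfrak W_{n,R}(\ell)\le4\,\mathsf c(\ell)\,t^{1/4}.\tag{2}$$
For composed losses, the pieces come from a frequency decomposition of $\Gamma$.

**Lemma 2 (Decomposition).** *Let $\Gamma\in\mathcal O_\theta$ and $c<1$. There are $\theta'>\theta$, a constant $C$, and functions $\Gamma_j$ with $\Gamma=\sum_{j\ge0}\Gamma_j$ on $[-c,c]^P$, such that whenever $\mathsf c(\Delta)\le c$,*
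$$\mathsf c(\Gamma_j\circ\Delta)\le Ce^{(1-\theta')j},\qquad\mathsf b(\Gamma_j\circ\Delta)\le Ce^{-\theta'j}.$$

The resulting estimator solves $O(\log n)$ ridge problems, with $\lambda_j=e^{-j}t^{-1/2}$. It uses values of $\Delta$ and never its features. The geometric means of the two bounds are summable as soon as $\theta\ge1/2$, which explains the right angle.

## 4 Connections with Previous Work

**Structured prediction.** The framework originates in Ciliberto et al. (2016). Osokin et al. (2017) and Nowak-Vila et al. (2019) study its constants for particular discrete losses. Cabannes et al. (2021) obtain faster rates under margin conditions. To our knowledge, no statistical converse to the composition rule has been published.

**Functions that operate.** Helson et al. (1959) proved that only analytic functions operate on Fourier algebras, and only entire functions on the corresponding measure algebras. The tensor algebras that underlie ILE were studied by Varopoulos (1967) and Saeki (1981), among others. Thm. 4(c) is a statement of this classical type, and we claim no novelty for it. The trigonometric substitution and averaging in Lemma C.1 also come from this literature. Failure of an exact embedding does not itself limit learning, as Thm. 4(a) shows.

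**Approximate factorization.** Budzinskiy (2024) gives dimension-free low-rank approximations for a class of entire functions of inner products. Jayaram et al. (2026) prove dimension lower bounds for maxima of inner products. Our lifting of a dual witness to a matrix is in the spirit of Sherstov (2011).

**Statistical techniques.** Duality and the three-lines theorem were combined for population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). Our bias estimate follows Mourtada and Rosasco (2022). Jin et al. (2023) use several regularization levels in operator learning.

## 5 Theoretical Analysis

### 5.1 Sharp Uniform Rates

Let $\Gamma:(-1,1)^P\to\mathbb R$ and $\ell=\Gamma\circ\Delta$. We say that a bound holds *uniformly* if, for every $c<1$, one constant $C$ works for all spaces $\mathcal Z,\mathcal Y$, all base losses with $\mathsf c(\Delta)\le c$, and all $n,R\ge1$. Other normalizations follow by rescaling $\Gamma$.

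**Theorem 3 (Sharp Composition Rule).** *Let $\Gamma$ be continuous and $0<\theta\le1$.*

*(a) (Comparison inequality.) There are an embedding $\varphi$ and a measurable decoder $\mathsf d:\mathcal H\to\mathcal Z$, depending on $\ell$, such that*
$$\mathcal E(\mathsf d\circ g)-\mathcal E(f^*)\le C\Big(\int\|g-g^*\|^2\,d\rho_{\mathcal X}\Big)^{\theta/2}\quad\text{for all }\rho\text{ and measurable }g$$
*holds uniformly, if and only if $\Gamma\in\mathcal O_\theta$.*

*(b) (All estimators.) For $\theta\le1/2$, the bound*
$$\mathfrak M_{n,R}(\ell)\le C\,(R^2/n)^{\theta/2}$$
*holds uniformly if and only if $\Gamma\in\mathcal O_\theta$. No exponent above $1/4$ is possible unless $\Gamma$ is constant.*

*(c) (Weighted estimators.) The bound*
$$\mathfrak W_{n,R}(\ell)\le C\,(R^2/n)^{\theta/(2+2\theta)}$$
*holds uniformly only if $\Gamma\in\mathcal O_\theta$. For $\theta=1$ this condition is also sufficient, and it remains necessary if the bound is required only at $R=3$.*

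All the lower bounds use finite spaces. Suppose that the largest lens to which $\Gamma$ extends has parameter $\theta\in(0,1)$. Then the minimax exponent is $\min\{1/4,\theta/2\}$. Weighted estimators are limited to $\theta/(2+2\theta)$, which is strictly smaller.

### 5.2 Fixed Model Norm

In the necessity part of Thm. 3(b), $R$ grows with $n$. The next result keeps $R$ fixed.

**Theorem 4 (Analytic and Entire Functions).** *Let $\Gamma:\mathbb R^P\to\mathbb R$ be continuous.*

*(a) If $\Gamma$ is real analytic, then every base loss satisfies $\mathfrak M_{n,R}(\Gamma\circ\Delta)\le C_{\Gamma,\Delta}(R^2/n)^{1/4}$. Otherwise, there is a single base loss such that*
$$\limsup_{n\to\infty}\ n^\beta\,\mathfrak M_{n,3}(\Gamma\circ\Delta)=\infty\quad\text{for every }\beta>0.$$

*(b) There is a $\beta>0$ such that $\sup_{\mathsf c(\Delta)\le c}\mathfrak M_{n,3}(\Gamma\circ\Delta)=O(n^{-\beta})$ for every $c<\infty$ if and only if $\Gamma$ is entire. In that case $\beta=1/4$ works.*

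*(c) The loss $\Gamma\circ\Delta$ admits an ILE for every base loss if and only if $\Gamma$ is entire.*

By (c), "analytic" in the rule of CRR must be read as "entire". This uses their definition, which allows measurable features. For norm-continuous features, real analytic functions preserve the embedding by the Wiener–Lévy theorem.

### 5.3 Examples

**Example 1 (Logistic Loss).** Let $\Gamma(w)=\log(1+e^{-\gamma w})$ with $\gamma>0$. Its singularities are the odd multiples of $i\pi/\gamma$, so the uniform minimax exponent is
$$\min\Big\{\frac14,\ \frac2\pi\arctan\frac\pi\gamma\Big\}.$$
Weighted estimators keep the exponent $1/4$ exactly when $\gamma\le\pi$. The multiscale estimator keeps it for $\gamma\le(1+\sqrt2)\pi$, and no estimator does so beyond that. At $R=3$, Lemma C.1 still bounds the exponent by $14/\gamma$.

For a function with a kink, the rate is logarithmic.

**Corollary 5 (Logarithmic Rates).** *Let $\Gamma(w)=\gamma(w-w_0)_+^q+\Gamma_0(w)$, where $\gamma\ne0$, $q\ge1$ is an integer, and $\Gamma_0$ has a locally Lipschitz $q$-th derivative. If $|w_0|<c<1$, then as $t\to0$,*
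$$\sup\{\mathfrak M_{n,R}(\Gamma\circ\Delta):\ \mathsf c(\Delta)\le c,\ R^2/n\le t\}\asymp(\log 1/t)^{-q}.$$

**Example 2 (Robust Losses).** Let $\mathcal Z,\mathcal Y$ range over compact subsets of the sphere of radius $\sqrt c$ in $\ell_2$, so that $\|z-y\|^2=2c-2\langle z,y\rangle$. Every finite base loss with $P=1$ and constant below $c$ is such an inner product, after padding its features with orthogonal coordinates.

By (1) and (2), the Cauchy and pseudo-Huber functions of $\|z-y\|$ have rate $t^{1/4}$. For a threshold in $(0,2\sqrt c)$, the truncated squared distance has worst-case rate $(\log1/t)^{-1}$, and the Huber loss has worst-case rate $(\log1/t)^{-2}$. CRR show that the scalar Huber loss has an ILE. That guarantee therefore has no dimension-free analogue.

## 6 Conclusions

The uniform statistical cost of composing embedded losses with $\Gamma$ is determined by the largest lens on which $\Gamma$ is holomorphic. The power series argument of CRR is sharp for their comparison inequality and for weighted estimators. Other estimators need only half the angle.

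We have not determined the exact uniform exponent at fixed $R$. In Example 1 it is known only up to a constant factor. We also do not know whether the exponent in Thm. 3(c) is attained when $\theta<1$.

## Appendix A: Upper Bounds

### A.1 Proof of Proposition 1

Consider first one loss $\ell$, and let $L(z,x)=\mathbb E[\ell(z,y)\mid x]$. We claim that for $\lambda\ge1$ and an independent test input $x$,
$$\mathbb E\sup_z\Big|\sum_i\alpha_i^\lambda(x)\ell(z,y_i)-L(z,x)\Big|\le\mathsf c(\ell)\sqrt{\lambda t}+\frac{\mathsf b(\ell)}{\sqrt\lambda}.\tag{A.1}$$

Let $S=\sum_ix_i\otimes x_i$. Then $\|\alpha^\lambda(x)\|^2=\langle x,S(S+\lambda)^{-2}x\rangle\le1/(4\lambda)$. By symmetrization conditional on the inputs, replacing each $\ell(z,y_i)$ by $L(z,x_i)$ costs at most $\mathsf b(\ell)/\sqrt\lambda$.

For any ILE of $\ell$, the remaining error is
$$L(z,x)-\sum_i\alpha_i^\lambda(x)L(z,x_i)=\lambda\,\langle\psi(z),G(S+\lambda)^{-1}x\rangle.$$
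Put $S'=S+x\otimes x$. The Sherman–Morrison formula gives
$$(S+\lambda)^{-1}x=\big(1+\langle x,(S+\lambda)^{-1}x\rangle\big)(S'+\lambda)^{-1}x,$$
and the scalar factor is at most $2$. By exchangeability of the $n+1$ inputs,
$$\mathbb E\|G(S'+\lambda)^{-1}x\|^2=\frac{\mathbb E\operatorname{Tr}\big(GS'(S'+\lambda)^{-2}G^*\big)}{n+1}\le\frac{t}{4\lambda}.$$
This proves (A.1).

A piece with $\lambda_j\ge1$ is thus estimated with error at most $2\sqrt{A_jB_j}\,t^{1/4}$. A discarded piece contributes at most $B_j$. The condition $\lambda_j\ge1$ is equivalent to $\sqrt{A_jB_j}\,t^{1/4}\le B_j$. Finally, the excess risk at $x$ is at most twice the uniform error of the estimated conditional risk. ∎

### A.2 Proof of Lemma 2

**Contraction.** Maurer (2016) proved that for $b$-Lipschitz functions $h_i:\mathbb R^P\to\mathbb R$ and bounded maps $u_i:\mathcal Z\to\mathbb R^P$,
$$\mathbb E\sup_z\sum_i\epsilon_ih_i(u_i(z))\le\sqrt2\,b\ \mathbb E\sup_z\sum_{i,p}\epsilon_{ip}u_{ip}(z).$$
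Let $\mathsf c(\Delta)\le c$, with $c$ arbitrary for now. Let $\Lambda$ be bounded by $b$ and $b$-Lipschitz on $[-c,c]^P$, and extend it by projection onto this cube. Discard the zero $a_i$, and take $u_i(z)=a_i\Delta(z,y_i)$ and $h_i(u)=a_i\Lambda(u/a_i)$.

The process $X_z=\sum_i\epsilon_ia_i\Lambda(\Delta(z,y_i))$ then satisfies $\mathbb E\sup_zX_z\le\sqrt2\,bPc\|a\|_2$. It is symmetric, so $\mathbb E\sup_z|X_z|\le\mathbb E|X_{z_0}|+2\,\mathbb E\sup_zX_z$ for any $z_0$. Hence
$$\mathsf b(\Lambda\circ\Delta)\le(1+3Pc)\,b.\tag{A.2}$$

**Decomposition.** Now fix $c<r'<r<1$. By convexity, $r\overline{\Omega_\theta}\subset\Omega_\theta$. Since $\tanh$ is uniformly continuous on $|\operatorname{Im}\zeta|\le\pi/3$, there is a $\theta''>\theta$ such that $r\tanh\zeta$ stays in a compact subset of $\Omega_\theta$ for $|\operatorname{Im}\zeta|\le\pi\theta''/4$.

On the product of these strips, $F(\zeta)=e^{-\sum_p\zeta_p^2}\,\Gamma(r\tanh\zeta)$ is holomorphic with Gaussian decay. Write $F(\zeta)=\int\widehat F(\xi)e^{i\xi\cdot\zeta}d\xi$ for real $\zeta$. Shifting each contour gives $|\widehat F(\xi)|\le Ce^{-\pi\theta''|\xi|_1/4}$. For complex $w$ with $\|w\|_\infty<r$, define
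$$\Gamma_j(w)=e^{\sum_p\zeta_p^2}\int_{j\le\pi|\xi|_1/4<j+1}\widehat F(\xi)\,e^{i\xi\cdot\zeta}\,d\xi,\qquad\zeta=\operatorname{artanh}(w/r).$$
These functions are holomorphic. At real points they are real and sum to $\Gamma$.

On the polydisc of radius $r'$, the vector $\zeta$ is bounded and $|\operatorname{Im}\zeta_p|<\pi/4$. Hence $|\Gamma_j|\le C(1+j)^Pe^{(1-\theta'')j}$ there, and Cauchy's estimates give a bound of the same form for $\|\Gamma_j\|_c$. On $[-c,c]^P$ the vector $\zeta$ is real, so $|\Gamma_j|+|\nabla\Gamma_j|\le C(1+j)^Pe^{-\theta''j}$. Apply (1) and (A.2), and take any $\theta'\in(\theta,\theta'')$. ∎

### A.3 Sufficiency in Theorem 3

**(a)** Let $\varphi_j$ be an embedding of $\Gamma_j\circ\Delta$ that realizes the bound of Lemma 2 up to a factor $2$. Then $\varphi=\bigoplus_{j\ge0}\varphi_j/(j+2)$ is an embedding. For probability measures $\mu,\mu'$ with $\varphi$-means $h,h'$,
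$$\sup_z\Big|\int\ell(z,\cdot)\,d(\mu-\mu')\Big|\le C\sum_je^{-\theta'j}\min\{1,(j+2)e^j\|h-h'\|\}\le C\|h-h'\|^\theta.$$
Thus $h\mapsto\int\ell(\cdot,y)\,d\mu(y)\in C(\mathcal Z)$ is well defined and $\theta$-Hölder on the convex set of means. Extend it to the closure of this set, and then to $\mathcal H$ by metric projection.

Let $\mathsf d(h)$ be a measurably selected minimizer of the function assigned to $h$. The excess risk at $x$ is at most $2C\|g(x)-g^*(x)\|^\theta$. Jensen's inequality gives the claim.

**(b)** For $2\theta\le1$, Prop. 1 and Lemma 2 give
$$\mathfrak M_{n,R}(\ell)\le C\sum_je^{-\theta'j}\min\{1,e^{j/2}t^{1/4}\}\le C\,t^{\theta/2}\sum_je^{-(\theta'-\theta)j}.$$

**(c)** If $\Gamma\in\mathcal O_1$, then $\|\Gamma\|_c<\infty$ for $c<1$. Apply (1) and (2). ∎

## Appendix B: Lower Bounds

### B.1 An Approximation Modulus

For $0<r<1$ and $0<\tau\le1$, define
$$K_r(\tau)=\inf_Q\big\{\|\Gamma(r\,\cdot)-Q\|_\infty+\tau\|Q\|_1\big\}.$$
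Here $Q$ ranges over real polynomials, the supremum norm is on $[-1,1]^P$, and $\|Q\|_1$ is the coefficient norm in (1).

**Lemma B.1.** *If $K_r(\tau)=O(\tau^\theta)$ as $\tau\to0$ for every $r<1$, then $\Gamma\in\mathcal O_\theta$.*

*Proof.* Take $Q_j$ nearly optimal at $\tau=e^{-j}$, and put $D_j=Q_{j+1}-Q_j$. Then $|D_j|\le Ce^{-\theta j}$ on $[-1,1]^P$, and $|D_j|\le Ce^{(1-\theta)j}$ on the closed unit polydisc.

Let $0<\theta_0<\theta$. Write $w\in\Omega_{\theta_0}^P$ as $\tanh(\zeta_0+i\theta_0\zeta_1)$, with $\zeta_0,\zeta_1$ real and $\|\zeta_1\|_\infty<\pi/4$. Apply the three-lines theorem to the bounded function $u\mapsto D_j(\tanh(\zeta_0+u\zeta_1))$ on $0\le\operatorname{Im}u\le1$. At $u=i\theta_0$ it gives $|D_j(w)|\le Ce^{-(\theta-\theta_0)j}$.

So $Q_j$ converges locally uniformly on $\Omega_\theta^P$, and $\Gamma$ extends to $r\Omega_\theta^P$. These extensions agree by the identity theorem. Let $r\to1$. ∎

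The infimum defining $K_r(\tau)$ is a seminorm of the function $\Gamma(r\,\cdot)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]^P$ with
$$\int d|\nu|\le1,\qquad\Big|\int w^k\,d\nu\Big|\le\tau\ \text{ for all multi-indices }k,\qquad\int\Gamma(rw)\,d\nu=K_r(\tau).\tag{B.1}$$

### B.2 The Hard Instances

Assume in this subsection that $\Gamma(0)=0$ and that $\Gamma$ is nonconstant in every neighborhood of $0$. Fix $r<1$. Choose $w_*$ with $\|w_*\|_\infty\le\min\{r,(1-r)/6\}$ and $\Gamma(w_*)\ne0$. Set
$$\kappa=|\Gamma(w_*)|,\qquad M=\max_{[-r,r]^P}|\Gamma|,\qquad\omega=\frac{\kappa}{4M}\le\frac14.$$
These constants do not depend on $\tau$. Note that $K_r(\tau)\ge\tau M>0$.

**Lifting the witness.** Let $V=\{\pm1\}^{P\times m}$, a group under entrywise multiplication. Let $\bar v\in[-1,1]^P$ be the vector of row averages of $v$. Let $\mu_w$ be the product measure under which the entries in row $p$ have mean $w_p$.

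With $\nu$ from (B.1), put $\sigma=\int\mu_w\,d\nu(w)$, and choose a probability $\bar\sigma\ge|\sigma|$ on $V$. By the law of large numbers and dominated convergence, we can fix $m\ge2$ such that
$$a:=\sum_v\sigma(v)\,\Gamma(r\bar v)\in[K_r(\tau)/2,\ M].$$
The eigenvalues of convolution by $\sigma$ are moments of $\nu$. By Parseval's identity, every map $\Phi$ from $V$ to the unit ball of a Hilbert space therefore satisfies
$$\sum_v\Big\|\sum_u\sigma(uv)\Phi(u)\Big\|^2\le\tau^2|V|.\tag{B.2}$$

**Loss and labels.** Let $\mathcal Z=V\times\{\pm1\}$. Fix parameters $\delta\in(0,1]$ and $\eta\in[|V|^{-1/2},1/2]$. The label space is a disjoint union of three parts, with $u\in V$ and $b=\pm1$. The table defines the base loss and, for $v\in V$ and $\epsilon=\pm1$, a label distribution $\rho_{v,\epsilon}$.

| Label $y$ | $\Delta((v,s),y)$ | $\rho_{v,\epsilon}(y)$ |
|---|---|---|
| signal $(u,b)$ | $r\,\overline{uv}\,\mathbf 1_{s=b}$ | $\frac{\eta\omega}2\big(\bar\sigma(uv)-\epsilon\delta b\,\sigma(uv)\big)$ |
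| anchor $u$ | $w_*\mathbf 1_{u=v}$ if $\Gamma(w_*)<0$, otherwise $w_*\mathbf 1_{u\ne v}$ | $\eta(1-\omega)\mathbf 1_{u=v}$ |
| coin $b$ | $w_*\mathbf 1_{s=b}$ | $(1-\eta)/2$ |

The three parts have ILE constants at most $r$, $2\|w_*\|_\infty$ and $\|w_*\|_\infty$. Hence $\mathsf c(\Delta)\le(1+r)/2<1$.

Let $\ell=\Gamma\circ\Delta$. Under $\rho_{v,\epsilon}$, the coin contributes equally to the risks of all decisions. The risk of $(v,-\epsilon)$ exceeds that of $(v,\epsilon)$ by $\eta\omega\delta a$. For $v'\ne v$, the risk of $(v',s)$ exceeds it by at least $\eta((1-\omega)\kappa-2\omega M)\ge\eta\omega M$. Thus
$$\text{every decision other than }(v,\epsilon)\text{ has excess risk at least }\eta\omega\delta a.\tag{B.3}$$

For any embedding $\varphi$, apply (B.2) to $\Phi(u)=\frac\omega2(\varphi(u,-1)-\varphi(u,1))$. This gives
$$\int\varphi\,d\rho_{v,\epsilon}=h_0+\eta h_v+\epsilon\eta\delta\,h_v',\qquad\|h_0\|,\|h_v\|\le1,\qquad\sum_v\|h'_v\|^2\le\tau^2|V|.\tag{B.4}$$

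**Inputs.** Let $D=\lfloor(\delta\tau)^{-2}\rfloor$. The input is uniform on the points
$$x_{v,i}=(e_0+e_v+e_{v,i})/\sqrt3,\qquad v\in V,\ 1\le i\le D,$$
where the vectors $e$ are orthonormal. Given signs $\epsilon_{v,i}$, the label at $x_{v,i}$ has law $\rho_{v,\epsilon_{v,i}}$.

Let $G$ send $e_0,e_v,e_{v,i}$ to $\sqrt3$ times the three terms in (B.4). Then $g^*(x)=Gx$ and
$$\|G\|_{\rm HS}^2\le3\big(1+\eta^2|V|+D\eta^2\delta^2\tau^2|V|\big)\le9\eta^2|V|.$$
All these distributions therefore belong to $\mathcal P_R$ with $R=3\eta|V|^{1/2}$.

**Lemma B.2.** *With this value of $R$, there are $c_1,c_2>0$, depending only on $\kappa$ and $M$, such that the following hold.*

*(i) If $n\le|V|/(4\delta^4\tau^2)$, then $\mathfrak M_{n,R}(\ell)\ge\eta\omega\delta a/16$.*

*(ii) If $\delta=1$ and $n\le c_1|V|/(\eta a\tau)^2$, then $\mathfrak W_{n,R}(\ell)\ge c_2\eta a$.*

*Proof.* Draw the signs independently and uniformly. Fix $x=x_{v,i}$ and write $\epsilon=\epsilon_{v,i}$. By (B.3), it suffices to bound from below the probability of the error $f_n(x)\ne(v,\epsilon)$.

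(i) The Hellinger affinity of $\rho_{v,1}$ and $\rho_{v,-1}$ is at least $1-\delta^2$. Given the other signs, the two laws of the sample have affinity at least $1-n\delta^2/(|V|D)\ge1/2$. The two error probabilities of any test sum to at least half the squared affinity. Their average is thus at least $1/16$.

(ii) Let $J$ index the training inputs equal to $x$. Condition on all training inputs, on the other signs, and on the labels outside $J$. If the weights $\alpha_j(x)$ vanish on $J$, the output is independent of $\epsilon$ and errs with probability at least $1/2$. Otherwise, rescale the objective so that $\sum_{j\in J}\alpha_j^2=1$.

Let $W(y)=\ell((v,-1),y)-\ell((v,1),y)$. Then $|W|\le M$. Under $\rho_{v,1}$, the variable $W$ has mean $\eta\omega a$, and the coin gives it variance $\varsigma^2\ge\kappa^2/2$. Changing $\epsilon$ replaces the law of $W$ by that of $-W$.

The objective at $(v,-1)$ minus the objective at $(v,1)$ equals $T+h$, where $T=\sum_{j\in J}\alpha_jW(y_j)$ and $h$ is fixed by the conditioning. Write $\mathbb P_\pm$ for the laws given $\epsilon=\pm1$. The error probability is at least
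$$\tfrac12\big[\mathbb P_+(T<-h)+\mathbb P_-(T>-h)\big]=\tfrac12\big[\mathbb P_+(T<-h)+\mathbb P_+(T<h)\big]\ge\tfrac12\mathbb P_+(T<0).$$

Under $\mathbb P_+$, put $U=T-\mathbb ET$. Then $\mathbb EU^2=\varsigma^2$ and $\mathbb EU^4\le3\varsigma^4+4M^2\varsigma^2\le7M^2\varsigma^2$. By Hölder's inequality, the negative part of $U$ satisfies $\mathbb EU_-=\frac12\mathbb E|U|\ge\varsigma^2/(6M)$. The Paley–Zygmund inequality gives
$$\mathbb P_+\Big(U<-\frac{\kappa^2}{24M}\Big)\ge\frac{\kappa^2}{288M^2}=:c_0.$$

Take $c_1=(\kappa/12)^2$. Since $\mathbb E|J|\le2n\tau^2/|V|$, we have $|J|\le4c_1/(\eta a)^2$ with probability at least $1/2$. On this event, $|\mathbb ET|\le\eta\omega a\sqrt{|J|}\le\kappa^2/(24M)$. The overall error probability is therefore at least $c_0/4$. ∎

### B.3 Necessity in Theorem 3

First suppose that $\Gamma$ is as in Sec. B.2. By Lemma B.1, it suffices to show that $a=O(\tau^\theta)$ for each $r$. Take $\delta=1$ and $\eta=1/2$ unless stated otherwise.

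**(a)** Given an embedding and a decoder, use (B.4) to choose $v$ with $\|h_v'\|\le\tau$. Take a single input and $g=h_0+\eta h_v$. Under both $\rho_{v,1}$ and $\rho_{v,-1}$, we have $\|g-g^*\|\le\tau$. By (B.3), the decision $\mathsf d(g)$ has excess risk at least $\omega a/2$ under one of them. Hence $a\le C\tau^\theta$.

**(b)** Take $n=\lfloor|V|/(4\tau^2)\rfloor$. Lemma B.2(i) gives
$$R^2/n\le18\tau^2,\qquad\mathfrak M_{n,R}(\ell)\ge\omega a/32\ge\omega K_r(\tau)/64.\tag{B.5}$$
Hence $a\le C\tau^\theta$. For the last claim of (b), take $\tau=1$, $\eta=|V|^{-1/2}$ and $\delta=(|V|/4n)^{1/4}$ with $n$ large. Then $\mathfrak M_{n,3}(\ell)\gtrsim n^{-1/4}$ for one fixed loss.

**(c)** Take $n=\lfloor c_1|V|/(\eta a\tau)^2\rfloor$, which is positive for small $\tau$. Then $R^2/n\le18\eta^4a^2\tau^2/c_1$. Lemma B.2(ii) and the assumed bound give
$$\eta a\le C(\eta^2a\tau)^{\theta/(1+\theta)}.$$
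For $\eta=1/2$ this yields $a\le C\tau^\theta$. When $\theta=1$ the factor $\eta$ cancels, so we may take $\eta=|V|^{-1/2}$ instead, and then $R=3$.

**General $\Gamma$.** Subtracting a constant changes no excess risk. It remains to treat a nonconstant $\Gamma$ that is constant near $0$. Choose $w_0\in(-1,1)^P$ on the boundary of the interior of $\{\Gamma=\Gamma(0)\}$, and set
$$\widetilde\Gamma(w)=\Gamma\big(w_0+(1-\|w_0\|_\infty)w\big)-\Gamma(w_0).$$
This function satisfies the assumptions of Sec. B.2. It inherits every uniform bound from $\Gamma$, because $\mathsf c$ is subadditive. Any of the bounds in the theorem would thus make it real analytic. But it vanishes on a nonempty open set and is nonconstant, so none of them holds. ∎

### B.4 Proof of Corollary 5

We use two classical facts about best uniform approximation by polynomials of degree $d$ (see Timan, 1963). For $w_+^q$ on an interval with $0$ in its interior, the error has exact order $d^{-q}$. For a function with Lipschitz $q$-th derivative, it is $O(d^{-q-1})$.

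For the upper bound, approximate $\Gamma$ on $[-c,c]$ within $Cd^{-q}$ by a polynomial $Q$ of degree $d$. Expansion in Chebyshev polynomials gives $\|Q\|_c\le C3^d$. By (1) and (2), the estimator for $Q\circ\Delta$ has excess risk at most $C(d^{-q}+3^dt^{1/4})$ for $\Gamma\circ\Delta$. Take $d=\lfloor\frac18\log_3(1/t)\rfloor$.

For the lower bound, apply (B.5) with $r=1/2$ to $\widetilde\Gamma(w)=\Gamma(w_0+(c-|w_0|)w)-\Gamma(w_0)$. Truncating a polynomial $Q$ at degree $d=\lceil\log_2(1/\tau)\rceil$ changes it by at most $\tau\|Q\|_1$ on $[-\frac12,\frac12]$. So $K_r(\tau)$ is at least the best degree-$d$ error for $\widetilde\Gamma(r\,\cdot)$ on that interval, which has order $d^{-q}$. ∎

## Appendix C: Proof of Theorem 4

### C.1 A Lower Bound at Fixed Model Norm

For $w_0\in\mathbb R^P$ and $\varrho>0$, let $H(\phi)=\Gamma(w_0+\varrho\cos\phi)$, with Fourier coefficients $\widehat H(k)$. Suppose that $|\widehat H(k)|\le C2^{-\beta|k|}$ for all multi-indices $k$. Then the Chebyshev series extends $\Gamma$ holomorphically from $w_0+[-\varrho,\varrho]^P$ to a product of ellipses. This product contains the open polydisc of radius $\varrho\sinh(\beta\log2)$ around $w_0$.

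**Lemma C.1.** *For every multi-index $k\ne0$, there is a base loss on finite spaces with $\mathsf c(\Delta-w_0)\le3\varrho$ and*
$$\mathfrak M_{n,3}(\Gamma\circ\Delta)\ge|\widehat H(k)|/4\quad\text{for }n=2^{|k|-1}.$$

*Proof.* We may assume $\Gamma(w_0)=0$. Let $V=\prod_p\{\pm1\}^{k_p}$, and let $\bar v$ be the vector of block averages, with $0$ for an empty block. The function
$$\chi(v)=e^{-i\frac\pi4k\cdot\bar v}=\prod_{p,j}\frac{1-iv_{pj}}{\sqrt2}$$
has all Walsh coefficients of modulus $|V|^{-1/2}$.

The $k$-th Fourier coefficient of $\phi\mapsto|V|^{-1}\sum_v\chi(v)H(\phi+\frac\pi4\bar v)$ is $\widehat H(k)$. So there are $\phi\in\mathbb R^P$ and a unimodular $\gamma$ such that $\sigma=\operatorname{Re}(\gamma\chi)/|V|$ satisfies
$$a:=\sum_v\sigma(v)\,H(\phi+\tfrac\pi4\bar v)\ge|\widehat H(k)|.$$
This $\sigma$ satisfies (B.2) with $\tau^2=1/|V|$.

On $\mathcal Z=\mathcal Y=V\times\{\pm1\}$, define
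$$\Delta((v,s),(u,b))=w_0+\varrho\,\mathbf 1_{s=b}\cos(\phi+\tfrac\pi4\overline{uv}).$$
By (1), $\mathsf c(\Delta-w_0)\le\varrho e^{\pi/4}\le3\varrho$. Take the input uniform on the points $x_v=(e_0+e_v)/\sqrt2$. At $x_v$, give the label $(u,b)$ probability $\frac12(|V|^{-1}-\epsilon_vb\,\sigma(uv))$, where the $\epsilon_v$ are independent random signs. As in (B.4), the conditional mean of any embedding is $h_0+\epsilon_vh_v'$, with $\|h_0\|\le1$ and $\sum_v\|h_v'\|^2\le1$. The distribution therefore lies in $\mathcal P_2\subset\mathcal P_3$.

After averaging over $\epsilon_v$, all decisions at $x_v$ have the same risk $L_0$. The decision $(v,\epsilon_v)$ has risk $L_0-a/2$. With probability at least $1/2$, the input $x_v$ is absent from the sample, and the expected excess risk there is then at least $a/2$. ∎

### C.2 Part (a)

**Real analytic $\Gamma$.** Take $c>\mathsf c(\Delta)$. By compactness, there are $M,\varrho>0$ such that the Taylor series of $\Gamma$ at every point of $[-c,c]^P$ has coefficients bounded by $M\varrho^{-|k|}$ and represents $\Gamma$ within sup-distance $\varrho$. Choose $0<\varepsilon<\min\{\varrho,2c,\varrho^2/(2c)\}$.

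Take finite continuous partitions of unity $(\chi_s)$ on $\mathcal Z$ and $(\chi_u')$ on $\mathcal Y$, such that $\Delta$ stays within $\varepsilon$ of a point $w_{su}\in[-c,c]^P$ on each product of supports. Let $T_{su,j}$ be the homogeneous Taylor term of degree $j$ at $w_{su}$. Then $\Gamma\circ\Delta=\sum_j\ell_j$, where
$$\ell_j(z,y)=\sum_{s,u}\chi_s(z)\chi_u'(y)\,T_{su,j}(\Delta(z,y)-w_{su}).$$
By (1), $\mathsf c(\ell_j)\le A_j:=C(1+j)^{P+1}(2c/\varrho)^j$.

Composing $T_{su,j}$ with the projection onto $[-\varepsilon,\varepsilon]^P$ leaves $\ell_j$ unchanged. The seminorm $\mathsf b$ does not increase under multiplication by the cutoffs. So (A.2) gives $\mathsf b(\ell_j)\le B_j:=C(1+j)^{P+1}(\varepsilon/\varrho)^j$. Now $B_j/A_j\to0$ and $\sum_j\sqrt{A_jB_j}<\infty$, and Prop. 1 applies.

**Other $\Gamma$.** Suppose that $\Gamma$ is not analytic at $w_0$. For $\varrho=2^{-j}$, the coefficients $\widehat H(k)$ do not decay at any exponential rate. For each $j\ge1$, Lemma C.1 therefore provides $n_j\ge2^j$ and a base loss $\Delta^{(j)}$ on finite spaces $\mathcal Z_j,\mathcal Y_j$ with
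$$\mathsf c(\Delta^{(j)}-w_0)\le3\cdot2^{-j},\qquad\mathfrak M_{n_j,3}(\Gamma\circ\Delta^{(j)})\ge n_j^{-1/j}.$$

Let $\mathcal Z=\prod_j\mathcal Z_j$, and let $\mathcal Y$ be the one-point compactification of $\bigsqcup_j\mathcal Y_j$. Set $\Delta(z,y)=\Delta^{(j)}(z_j,y)$ for $y\in\mathcal Y_j$, and $\Delta(z,\infty)=w_0$. This loss is continuous, and $\mathsf c(\Delta)\le\|w_0\|_\infty+3$. Distributions with labels in $\mathcal Y_j$ reproduce the $j$-th problem. Hence $\mathfrak M_{n_j,3}(\Gamma\circ\Delta)\ge n_j^{-1/j}$ for every $j$. ∎

### C.3 Part (b)

Sufficiency follows from (1) and (2). Conversely, the assumed rate and Lemma C.1 with $w_0=0$ give $|\widehat H(k)|\le C_\varrho2^{-\beta|k|}$ for every $\varrho$. The resulting extensions agree with each other, and their domains exhaust $\mathbb C^P$. ∎

### C.4 Part (c)

Sufficiency is (1). Conversely, suppose that $\Gamma$ preserves ILE and that $\Gamma(0)=0$. Fix $c>0$.

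There are $\varepsilon,A>0$ such that $\mathsf c(\Gamma\circ\Delta)\le A$ for every finite base loss with $\mathsf c(\Delta)\le c$ and $\|\Delta\|_\infty\le\varepsilon$. Otherwise, take counterexamples for $\varepsilon=1/j$ and $A=j$, and form their block-diagonal sum on one-point compactifications. This is a continuous base loss with constant at most $c$ whose composition with $\Gamma$ has no ILE.

Let $\mathsf H$ be a Hadamard matrix of order $N\ge(c/\varepsilon)^2$, and let $E=\begin{pmatrix}\mathsf H&-\mathsf H\\-\mathsf H&\mathsf H\end{pmatrix}$. This matrix has zero row and column sums, operator norm $2\sqrt N$, and $\mathsf c(E)\le\sqrt N$. On $\mathcal Z=\mathcal Y=\{1,\dots,2N\}^{P\times m}$, define
$$\Delta_p(z,y)=\frac c{m\sqrt N}\sum_{j=1}^mE(z_{pj},y_{pj}).$$
Then $\ell=\Gamma\circ\Delta$ satisfies $\mathsf c(\ell)\le A$.

For $w$ in the unit polydisc, the matrix $T_w=\bigotimes_{p,j}(2N)^{-2}(\mathbf 1\mathbf 1^\top+w_p\sqrt NE)$ has operator norm at most $1/|\mathcal Z|$. By Cauchy–Schwarz, the polynomial $Q_m(w)=\sum_{z,y}T_w(z,y)\ell(z,y)$ is bounded there by $A$.

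For real $w$ with $\|w\|_\infty\le N^{-1/2}$, the matrix $T_w$ is a product probability measure. The law of large numbers gives $Q_m(w)\to\Gamma(cw)$ as $m\to\infty$. By Montel's theorem, the germ of $\Gamma$ at $0$ extends to the polydisc of radius $c$. Since $c$ is arbitrary, this germ is entire. The same holds at every real point by translation, so $\Gamma$ is real analytic and equals an entire function. ∎
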